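# A short proof of the optimality conditions for nonsmooth multiobjective bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This article concerns the Fritz John (FJ) theorem of Chuong (2020) for the Karush–Kuhn–Tucker (KKT) relaxation of a multiobjective bilevel program. The data are locally Lipschitz, the lower-level functions are convex in the lower-level variable, and a qualification condition is imposed on their partial second-order subdifferentials. We first prove a stronger form of the theorem by taking the lower-level subgradients as variables and minimizing one distance function. No multiplier rule, subdifferential sum rule or coderivative calculus is invoked. We then show that the published conditions admit a degenerate multiplier at every feasible point, which the stronger form excludes. KKT conditions follow when there is no nonzero abnormal multiplier.

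**Keywords** Optimality condition · Limiting normal cone · Second-order subdifferential · KKT relaxation · Multiobjective bilevel optimization

**Mathematics Subject Classifications** 49J52 · 90C29 · 90C46

## 1 Introduction

In a *multiobjective bilevel optimization problem*, several criteria are minimized over the solutions of a second problem, which depends on a parameter and has several criteria of its own. We consider the model

$$
V\text{-}\min_{x,y}\{(F_1(x,y),\dots,F_p(x,y))\mid y\in S(x),\ G_k(x)\le 0,\ k=1,\dots,l\},\tag{P}
$$

where $S(x)$ consists of the weak Pareto solutions of

$$
V\text{-}\min_{y}\{(f_1(x,y),\dots,f_q(x,y))\mid g_t(x,y)\le 0,\ t=1,\dots,r\}.\tag{P$_x$}
$$

Our standing assumptions are those of Chuong (2020). The functions $F_i,f_j,g_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $G_k:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and $f_j(x,\cdot)$, $g_t(x,\cdot)$ are convex for every $x$.

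**Definition 1.1** A feasible point of a vector minimization problem is a *weak Pareto solution* if no feasible point makes every objective strictly smaller. It is a *local weak Pareto solution* if this holds among the feasible points in some neighborhood of it.

Replacing the constraint $y\in S(x)$ by the KKT system of $(\mathrm P_x)$ gives the *KKT relaxation* of (P). For scalar objectives, Dempe and Zemkoho (2014) obtained stationarity conditions for this relaxation from a coderivative estimate for the subdifferential of the lower-level Lagrangian. Chuong (2020) extended their approach to (P). His main result, Theorem 4.3, is an FJ condition of M-type.

Chuong's proof is the only one we know. It estimates the coderivative by means of chain, preimage and product rules. It then expresses the lower-level inclusion through a distance function and applies a multiplier rule quoted from the literature. The outcome is expanded using the subdifferential sum rule, an estimate for partial subdifferentials, and the normal cone to the nonnegative part of a sphere.

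The proof given here needs none of these steps. Once the lower-level subgradients are taken as variables, all the constraints say that one quadratic map has its value in a product of closed sets. A nearest-point argument produces a nonzero normal to that product, and ordinary differentiation gives the optimality conditions. We obtain Chuong's theorem (Corollary 4.2) in a stronger form (Theorem 4.1):

- The lower-level subgradients may be prescribed, and the qualification condition is needed only at the prescribed ones.
- An additional complementarity condition holds for the weights of the lower-level objectives.
- The multipliers are nontrivial in a stricter sense.

The last point matters because the statement as published can be satisfied at every feasible point by a degenerate multiplier (Remark 4.3). We have not seen this noted elsewhere. Our main proof makes no use of that degeneracy.

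The ideas that we combine are known. Treating hidden variables as explicit ones is studied by Adam et al. (2018) and, in a general setting, by Benko and Mehlitz (2021). The nearest-point argument is Mordukhovich's method of metric approximations (Mordukhovich 2006a, Theorem 2.8). Reading multipliers from normals to graphs and epigraphs follows Mordukhovich (2006b, Sect. 5.1.3). For related penalty proofs, see Kanzow and Schwartz (2010) on complementarity constraints and Mehlitz (2021) on Lipschitzian programs. Our contribution is the formulation that reduces the present theorem to this one elementary argument.

Section 2 gives the definitions and proves three short lemmas. Section 3 describes the lower-level KKT system and the qualification condition. Section 4 proves the FJ and KKT conditions.

## 2 Preliminaries and auxiliary results

All norms are Euclidean. Let $\Omega\subset\mathbb R^d$ be closed and $\bar a\in\Omega$. A vector $\xi$ is a *regular normal* to $\Omega$ at $\bar a$ if

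$$
\langle\xi,a-\bar a\rangle\le o(\|a-\bar a\|)\quad\text{for }a\in\Omega .
$$

The *limiting normal cone* $N(\bar a;\Omega)$ consists of all limits of regular normals at points of $\Omega$ tending to $\bar a$. It is a cone containing $0$. By varying one factor at a time, we see that the components of a normal to a product are normals to the factors.

The *limiting subdifferential* of a locally Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ is

$$
\partial\varphi(\bar a):=\{\xi\mid(\xi,-1)\in N((\bar a,\varphi(\bar a));\operatorname{epi}\varphi)\}.
$$

This set is nonempty, and for convex $\varphi$ it is the subdifferential of convex analysis (Mordukhovich 2006a, Corollary 2.25 and Theorem 1.93). These are the only facts that we quote. Rescaling the last coordinate gives

$$
\partial(b\varphi)(\bar a)=b\,\partial\varphi(\bar a)\ \text{ for } b\ge0,\qquad \partial(b\varphi)(\bar a)=|b|\,\partial(-\varphi)(\bar a)\ \text{ for } b<0.\tag{2.1}
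$$

For a function $h$ of $(x,y)$, let $\partial_yh(x,y)$ be the subdifferential of $h(x,\cdot)$ at $y$. The *partial second-order subdifferential* relative to $\bar z\in\partial_yh(\bar x,\bar y)$ is

$$
\partial_y^2h(\bar x,\bar y,\bar z)(\theta):=\{\xi\in\mathbb R^{n+m}\mid(\xi,-\theta)\in N((\bar x,\bar y,\bar z);\operatorname{gph}\partial_yh)\},\quad\theta\in\mathbb R^m.\tag{2.2}
$$

The following lemmas are standard, and we prove them from the definitions. The first is one half of the scalarization formula (cf. Mordukhovich 2006a, Theorem 1.90).

**Lemma 2.1** *Let $\varphi:\mathbb R^d\to\mathbb R$ be locally Lipschitz.*

(i) *If $(\xi,-b)\in N((\bar a,\varphi(\bar a));\operatorname{gph}\varphi)$, then $\xi\in\partial(b\varphi)(\bar a)$.*

(ii) *If $\tau\ge\varphi(\bar a)$ and $(\xi,-b)\in N((\bar a,\tau);\operatorname{epi}\varphi)$, then $b\ge0$, $b(\tau-\varphi(\bar a))=0$ and $\xi\in b\,\partial\varphi(\bar a)$.*

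*Proof* (i) Let $\ell$ be a Lipschitz constant near $\bar a$. For $a$ near $\bar a$, a regular normal $(\xi',-b')$ to the graph at $(a,\varphi(a))$ satisfies

$$
\langle\xi',a'-a\rangle\le b'(\varphi(a')-\varphi(a))+o(\|a'-a\|).
$$

Hence $\|\xi'\|\le\ell|b'|$. Also, writing $b'=\kappa|b'|$ with $\kappa=\pm1$, the vector $(\xi',-|b'|)$ is a regular normal to $\operatorname{epi}(\kappa\varphi)$ at $(a,\kappa\varphi(a))$. Now let $(a,\xi',b')\to(\bar a,\xi,b)$. If $b=0$, then $\xi=0$. Otherwise $\kappa$ is eventually the sign of $b$, and $\xi\in|b|\,\partial(\kappa\varphi)(\bar a)$.

(ii) Points strictly above the graph are interior to the epigraph, so normals vanish there. At a point of the graph, a regular normal to the epigraph has nonpositive last coordinate and is a regular normal to the graph. Pass to the limit and apply (i). □

The second lemma concerns the complementarity set (cf. Outrata 1999, Lemma 2.2)

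$$
K:=\{(\lambda,s)\in\mathbb R^2\mid\lambda\ge0,\ s\le0,\ \lambda s=0\}.
$$

**Lemma 2.2** *If $(-\rho,\sigma)\in N((\lambda,s);K)$, then $\lambda\rho=0$, $s\sigma=0$, and either $\rho\sigma=0$ or $\rho,\sigma>0$.*

*Proof* A regular normal has $\rho=0$ if $\lambda>0$, has $\sigma=0$ if $s<0$, and has $\rho,\sigma\ge0$ at the origin. So it satisfies the stated conditions. These define a closed set of quadruples $(\lambda,s,\rho,\sigma)$ and therefore pass to limits. □

The third lemma is a form of the extremal principle (cf. Mordukhovich 2006a, Theorem 2.8).

**Lemma 2.3** *Let $\Psi:\mathbb R^d\to\mathbb R^{d'}$ be continuously differentiable, let $\Omega\subset\mathbb R^{d'}$ be closed with $\Psi(\bar w)\in\Omega$, and let $e\in\mathbb R^{d'}$. Suppose that $\Psi(w)-\varepsilon e\notin\Omega$ for all $\varepsilon>0$ and all $w$ in a closed ball $B$ of positive radius centered at $\bar w$. Then there is a unit vector $\xi\in N(\Psi(\bar w);\Omega)$ with $\nabla\Psi(\bar w)^\top\xi=0$.*

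*Proof* Let $(w_\varepsilon,a_\varepsilon)$ minimize

$$
\|\Psi(w)-\varepsilon e-a\|+\|w-\bar w\|^2\quad\text{over }(w,a)\in B\times\Omega .
$$

A minimizer exists because the sublevel sets are compact. Comparison with $(\bar w,\Psi(\bar w))$ bounds the minimum by $\varepsilon\|e\|$. Thus $w_\varepsilon\to\bar w$ and $a_\varepsilon\to\Psi(\bar w)$ as $\varepsilon\downarrow0$.

The vector $\delta_\varepsilon:=\Psi(w_\varepsilon)-\varepsilon e-a_\varepsilon$ is nonzero by hypothesis. Put $\xi_\varepsilon:=\delta_\varepsilon/\|\delta_\varepsilon\|$. Minimality in $a$ gives $2\langle\delta_\varepsilon,a-a_\varepsilon\rangle\le\|a-a_\varepsilon\|^2$ for $a\in\Omega$, so $\xi_\varepsilon$ is a regular normal to $\Omega$ at $a_\varepsilon$. For small $\varepsilon$ the point $w_\varepsilon$ is interior to $B$, and differentiation in $w$ gives

$$
\nabla\Psi(w_\varepsilon)^\top\xi_\varepsilon+2(w_\varepsilon-\bar w)=0 .
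$$

Any cluster point $\xi$ of the unit vectors $\xi_\varepsilon$ as $\varepsilon\downarrow0$ has the required properties. □

## 3 The lower-level problem

To treat the lower-level objectives and constraints together, write

$$
(h_1,\dots,h_{q+r}):=(f_1,\dots,f_q,g_1,\dots,g_r),\qquad c:=(\alpha,\lambda)\in\mathbb R^q\times\mathbb R^r .
$$

By convexity, $\operatorname{gph}\partial_yh_j$ is the set of $(x,y,z^j)$ satisfying

$$
h_j(x,y')\ge h_j(x,y)+\langle z^j,y'-y\rangle\quad\text{for all }y'\in\mathbb R^m.\tag{3.1}
$$

This set is closed because $h_j$ is continuous.

We write tuples of subgradients as $z=(z^1,\dots,z^{q+r})=(v^1,\dots,v^q,u^1,\dots,u^r)$ and put

$$
Z(x,y,\alpha,\lambda):=\Big\{z\ \Big|\ z^j\in\partial_yh_j(x,y)\text{ for all }j,\ \ \sum_{j=1}^{q+r}c_jz^j=0\Big\}.
$$

This set is nonempty exactly when $0\in\sum_j\alpha_j\partial_yf_j(x,y)+\sum_t\lambda_t\partial_yg_t(x,y)$. Apart from the normalization of $\alpha$, the KKT system of $(\mathrm P_x)$ is therefore

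$$
Z(x,y,\alpha,\lambda)\ne\emptyset,\qquad\alpha\in\mathbb R^q_+,\qquad(\lambda_t,g_t(x,y))\in K,\quad t=1,\dots,r.\tag{3.2}
$$

The system is preserved when $(\alpha,\lambda)$ is multiplied by a positive number.

The following is condition (3.18) of Chuong (2020).

**Definition 3.1** The *qualification condition* (Q) holds at $\bar z\in Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$ if

$$
\Big[\xi_j\in\partial_y^2h_j(\bar x,\bar y,\bar z^j)(0)\text{ for all }j,\ \ \sum_{j=1}^{q+r}\xi_j=0\Big]\ \Longrightarrow\ \xi_1=\dots=\xi_{q+r}=0.\tag{Q}
$$

## 4 Optimality conditions via the KKT relaxation

The KKT relaxation of (P) is

$$
V\text{-}\min_{x,y,\alpha,\lambda}\{(F_1(x,y),\dots,F_p(x,y))\mid\text{(3.2) holds},\ \|\alpha\|=1,\ G_k(x)\le0,\ k=1,\dots,l\}.\tag{RP}
$$

We denote its feasible set by $C_R$ and its set of local weak Pareto solutions by $locS(RP)$. As in Sect. 3, we write $\bar c=(\bar\alpha,\bar\lambda)$ and $\bar z=(\bar v^1,\dots,\bar v^q,\bar u^1,\dots,\bar u^r)$.

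**Theorem 4.1** *Let $(\bar x,\bar y,\bar\alpha,\bar\lambda)\in locS(RP)$, and let $\bar z$ be any element of $Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$ at which* (Q) *holds. Then there are $\nu\in\mathbb R^p_+$, $\eta\in\mathbb R^l_+$, $\beta\in\mathbb R^r$ and $\omega\in\mathbb R^m$, not all zero, such that*

$$
0\in\sum_{i=1}^p\nu_i\partial F_i(\bar x,\bar y)+\sum_{k=1}^l\eta_k(\partial G_k(\bar x),0_m)+\sum_{t=1}^r\partial(\beta_tg_t)(\bar x,\bar y)+\sum_{j=1}^{q+r}\partial_y^2h_j(\bar x,\bar y,\bar z^j)(\bar c_j\omega),\tag{4.1}
$$

$$
\eta_kG_k(\bar x)=0,\quad k=1,\dots,l,\tag{4.2}
$$

$$
\langle\bar v^j,\omega\rangle\ge0,\qquad\bar\alpha_j\langle\bar v^j,\omega\rangle=0,\quad j=1,\dots,q,\tag{4.3}
$$

$$
\bar\lambda_t\langle\bar u^t,\omega\rangle=0,\qquad\beta_tg_t(\bar x,\bar y)=0,\quad t=1,\dots,r,\tag{4.4}
$$

$$
\beta_t\langle\bar u^t,\omega\rangle=0\ \text{ or }\ \big(\beta_t>0\text{ and }\langle\bar u^t,\omega\rangle>0\big),\quad t=1,\dots,r.\tag{4.5}
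$$

*Proof* Take as variables $w=(x,y,\alpha,\lambda,z,s)$ with $s\in\mathbb R^r$. Let $\bar w:=(\bar x,\bar y,\bar\alpha,\bar\lambda,\bar z,\bar s)$, where $\bar s_t:=g_t(\bar x,\bar y)$. For $\varepsilon\ge0$, consider the inclusions below. The last column names the components of a normal vector that will be obtained shortly.

$$
\begin{array}{rcll|l}
(x,y,F_i(\bar x,\bar y)-\varepsilon)&\in&\operatorname{epi}F_i,&i=1,\dots,p&(\xi^F_i,-\nu_i)\\
(x,0)&\in&\operatorname{epi}G_k,&k=1,\dots,l&(\xi^G_k,-\eta_k)\\
(x,y,s_t)&\in&\operatorname{gph}g_t,&t=1,\dots,r&(\xi^g_t,-\beta_t)\\
(x,y,z^j)&\in&\operatorname{gph}\partial_yh_j,&j=1,\dots,q+r&(\xi^h_j,-\theta_j)\\
\sum_jc_jz^j&\in&\{0_m\}&&\omega\\
\alpha&\in&\mathbb R^q_+&&-\mu\\
(\lambda_t,s_t)&\in&K,&t=1,\dots,r&(-\rho_t,\sigma_t)
\end{array}
$$

Together they read $\Psi(w)-\varepsilon e\in\Omega$. Here $\Psi$ is a polynomial map, $e$ is a constant vector, and $\Omega$ is the product of the listed closed sets. For $\varepsilon=0$ they are satisfied by $\bar w$.

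Suppose that $w$ satisfies them for some $\varepsilon>0$ and has $\alpha\ne0$. Then $(x,y,\alpha/\|\alpha\|,\lambda/\|\alpha\|)$ belongs to $C_R$, and $F_i(x,y)<F_i(\bar x,\bar y)$ for all $i$. This normalized point tends to $(\bar x,\bar y,\bar\alpha,\bar\lambda)$ as $w\to\bar w$. By local optimality, some ball around $\bar w$ therefore contains no solution for any $\varepsilon>0$.

Lemma 2.3 now gives a unit vector $\xi\in N(\Psi(\bar w);\Omega)$ such that $\langle\xi,\Psi(\cdot)\rangle$ has zero gradient at $\bar w$. Name its components as in the table. Differentiation in $(x,y)$ yields

$$
\sum_i\xi^F_i+\sum_k(\xi^G_k,0_m)+\sum_t\xi^g_t+\sum_j\xi^h_j=0.\tag{4.6}
$$

Differentiation in $z^j$, $\alpha_j$, $\lambda_t$ and $s_t$ yields, respectively,

$$
\theta_j=\bar c_j\omega,\qquad\mu_j=\langle\bar v^j,\omega\rangle,\qquad\rho_t=\langle\bar u^t,\omega\rangle,\qquad\sigma_t=\beta_t.\tag{4.7}
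$$

Each component of $\xi$ is normal to the set in its row. By Lemma 2.1, definition (2.2) and (4.7), the first four rows give $\nu\ge0$, $\eta\ge0$, condition (4.2), and

$$
\begin{aligned}
&\xi^F_i\in\nu_i\partial F_i(\bar x,\bar y),&&\xi^G_k\in\eta_k\partial G_k(\bar x),\\
&\xi^g_t\in\partial(\beta_tg_t)(\bar x,\bar y),&&\xi^h_j\in\partial_y^2h_j(\bar x,\bar y,\bar z^j)(\bar c_j\omega).
\end{aligned}\tag{4.8}
$$

Thus (4.6) gives (4.1). The sixth row gives $\mu_j\ge0$ and $\bar\alpha_j\mu_j=0$, which is (4.3). The last row and Lemma 2.2 give (4.4) and (4.5).

Finally, suppose that $(\nu,\eta,\beta,\omega)=0$. By (4.7) and (4.8), all components of $\xi$ other than the $\xi^h_j$ vanish, and $\xi^h_j\in\partial_y^2h_j(\bar x,\bar y,\bar z^j)(0)$. The $\xi^h_j$ sum to zero by (4.6), so they vanish by (Q). This contradicts $\|\xi\|=1$. □

Chuong's theorem follows by a change of notation. The next statement, without its last sentence, is Theorem 4.3 of Chuong (2020).

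**Corollary 4.2** *Let $(\bar x,\bar y,\bar\alpha,\bar\lambda)\in locS(RP)$, and let* (Q) *hold at every element of $Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$. Then there are $\nu\in\mathbb R^p_+$, $\eta\in\mathbb R^l_+$, $\beta\in\mathbb R^r_+$, $\gamma\in\mathbb R_+$, not all zero, together with $z\in Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$ and $\omega\in\mathbb R^m$ with $\|\omega\|\le1$, such that*

$$
\begin{aligned}
0\in{}&\sum_{i=1}^p\nu_i\partial F_i(\bar x,\bar y)+\sum_{k=1}^l\eta_k(\partial G_k(\bar x),0_m)+\sum_{t=1}^r\beta_t\big(\partial g_t(\bar x,\bar y)\cup\partial(-g_t)(\bar x,\bar y)\big)\\
&+\sum_{j=1}^q\gamma\,\partial_y^2f_j(\bar x,\bar y,v^j)(\bar\alpha_j\omega)+\sum_{t=1}^r\gamma\,\partial_y^2g_t(\bar x,\bar y,u^t)(\bar\lambda_t\omega)
\end{aligned}\tag{4.9}
$$

*and*

$$
\begin{array}{ll}
\eta_kG_k(\bar x)=0&\text{for all }k,\\
\gamma\langle v^j,\omega\rangle\ge0&\text{if }\bar\alpha_j=0,\\
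\gamma\langle u^t,\omega\rangle=0&\text{if }\bar\lambda_t>0,\ g_t(\bar x,\bar y)=0,\\
\beta_t=0&\text{if }\bar\lambda_t=0,\ g_t(\bar x,\bar y)<0,\\
\beta_t\gamma\langle u^t,\omega\rangle=0\ \text{ or }\ (\beta_t>0\text{ and }\gamma\langle u^t,\omega\rangle>0)&\text{if }\bar\lambda_t=0,\ g_t(\bar x,\bar y)=0.
\end{array}\tag{4.10}
$$

*Moreover, $z$ may be prescribed, and the multipliers may be chosen with $(\nu,\eta,\beta,\gamma\omega)\ne0$.*

*Proof* The set $Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$ is nonempty by feasibility. Apply Theorem 4.1 to any element $z$ of it. Conditions (4.1)–(4.5) are preserved when $(\nu,\eta,\beta,\omega)$ is multiplied by a positive number, so we may assume $\|\omega\|\le1$. Put $\gamma:=1$ and replace each $\beta_t$ by $|\beta_t|$. Then (4.1) and (2.1) give (4.9), while (4.2)–(4.5) give (4.10). □

*Remark 4.3* Without the requirement $(\nu,\eta,\beta,\gamma\omega)\ne0$, that is, exactly as published, the statement has an even shorter proof. Take any $z\in Z(\bar x,\bar y,\bar\alpha,\bar\lambda)$ and

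$$
\nu=0,\qquad\eta=0,\qquad\beta=0,\qquad\omega=0,\qquad\gamma=1.\tag{4.11}
$$

Since normal cones contain the origin, $0\in\partial_y^2h_j(\bar x,\bar y,z^j)(0)$ for all $j$. Hence (4.9) holds, and (4.10) is evident.

This argument uses only feasibility. The degeneracy arises because, in the original proof, $\gamma$ is the multiplier of a constraint of the form "distance $\le0$". The left side of that constraint has $0$ as a subgradient at every feasible point.

The following example shows that the conditions of Theorem 4.1 do not hold automatically.

*Example 4.4* Let $n=m=p=q=l=r=1$ and

$$
F_1(x,y):=x,\qquad f_1(x,y):=\tfrac12(y-x)^2,\qquad g_1:=-1,\qquad G_1:=-1.
$$

Then $C_R=\{(x,x,1,0)\mid x\in\mathbb R\}$, and (RP) has no local solution. At each feasible point we have $Z=\{(0,0)\}$ and

$$
\partial_y^2f_1(x,x,0)(\theta)=\{(-\theta,\theta)\},\qquad\partial_y^2g_1(x,x,0)(\theta)=\{(0,0)\},
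$$

so (Q) holds. Conditions (4.2) and (4.4) force $\eta=\beta=0$. Then (4.1) reads $(\nu-\omega,\omega)=(0,0)$, so $\nu=\omega=0$. Thus Theorem 4.1 rules out every feasible point, whereas the published conditions hold at all of them by (4.11).

We now pass to the KKT conditions.

**Corollary 4.5** *Under the assumptions of Theorem 4.1, suppose that the only solution of* (4.1)–(4.5) *with $\nu=0$ and $\eta\ge0$ is $(\eta,\beta,\omega)=0$. Then the conclusions of Theorem 4.1 hold with $\nu\ne0$. So do* (4.9) *and* (4.10)*, with $z=\bar z$, $\gamma=1$, $\beta\ge0$ and $\|\omega\|\le1$.*

*Proof* If the multipliers of Theorem 4.1 had $\nu=0$, they would all vanish. The second assertion follows by the substitution made in the proof of Corollary 4.2. □

*Remark 4.6* Corollary 4.7 of Chuong (2020) assumes a condition (BCQ), namely that (4.9) and (4.10) with $\nu=0$ imply $(\eta,\beta,\gamma)=0$. That corollary follows from Corollary 4.2 in the same way. However, its proof uses (BCQ) for all admissible $z$ and $\omega$, and in this form (BCQ) always fails because of (4.11).

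Replacing the conclusion $\gamma=0$ by $\gamma\omega=0$ gives a condition that implies the additional hypothesis of Corollary 4.5. That hypothesis can be met. It holds for the constraints of Example 4.4, for which $(0,0,1,0)$ is a solution when $F_1(x,y):=|x|$.

*Remark 4.7* The results apply to (P) as in Chuong (2020, Theorem 4.1(i)). Let $(x,y,\alpha,\lambda)\in C_R$, let $z\in Z(x,y,\alpha,\lambda)$, and let $y'$ be feasible for $(\mathrm P_x)$. Summing (3.1) with the weights $c_j$ gives

$$
\sum_{j=1}^q\alpha_j\big(f_j(x,y')-f_j(x,y)\big)\ge-\sum_{t=1}^r\lambda_tg_t(x,y')\ge0 .
$$

Since $\alpha\ge0$ and $\alpha\ne0$, it follows that $y\in S(x)$, so $(x,y)$ is feasible for (P). Consequently, if $(\bar x,\bar y)$ is a local weak Pareto solution of (P), then every $(\bar x,\bar y,\bar\alpha,\bar\lambda)\in C_R$ belongs to $locS(RP)$.
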